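# Rate-optimal confidence regions for images observed under a corrupted Radon transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be supported in the unit ball of $\mathbb R^N$, $N\ge2$, and lie in a Sobolev ball of order $m>N/2$ and radius $L$. Its Radon transform is measured on $n$ evenly spread hyperplanes, with independent centred errors whose $r$-th moments, $r\ge2$, are at most $\sigma^r$. An adversary then overwrites a fraction $\eta$ of the measurements. For all $n$, all $\eta$ and $0\le\sigma\le n^{1/4}L$, we determine up to constant factors the minimax sup-norm error and the smallest width of an honest uniform confidence band. Given the model parameters, both are attained in polynomial time by a nonlinear filtered backprojection, and no other fixed design does better. Without noise the cost of corruption is $\eta^{\min\{m-N/2,\,(2m-1)/(2N)\}}$, which is of smaller order than for direct point samples of $f$. The lower bound rests on a Men'shov-type construction of compactly supported images whose Radon transforms vanish outside a set of small measure. We also find the rate for Gaussian errors whose variance is not extremely small.

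*Key words:* Adversarial contamination, Confidence bands, Inverse problems, Minimax rates, Radon transform

*AMS subject classification:* Primary 62G15; Secondary 62G35, 44A12.

## 1 Introduction

A tomographic image is computed from many indirect measurements, and some of them are usually wrong. Metal blocks the beam, detector cells fail and patients move (Barrett and Keat, 2004). A linear reconstruction spreads each wrong value along a whole line, with no limit on its amplitude. A confidence statement about such an image should therefore allow for gross errors at unknown positions.

The statistical theory of tomography has mostly been developed without them. Minimax rates are given by Johnstone and Silverman (1990), Korostelev and Tsybakov (1993) and Kerkyacharian et al. (2012), and the effect of finite sampling is analysed by Natterer (1980). Our starting point is Bissantz et al. (2014), who construct uniform confidence regions over Sobolev balls from an extreme value theorem for filtered backprojection. For discrete data their result is asymptotic, requires $N=2$, $m>5/2$ and more than four moments, and excludes a boundary strip. Later work treats multiscale tests (Proksch et al., 2018), local limits of the reconstruction error (Abhishek et al., 2024) and likelihood-based confidence sets (Gätzner and Kirschner, 2026).

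Gross errors are the subject of robust statistics, beginning with Huber (1964). For optimal estimation under contamination see Chen et al. (2018) and Lugosi and Mendelson (2021), and for direct nonparametric regression see Zhao and Wan (2024). The closest work on inverse problems is Hohage and Werner (2014). They bound the error of Tikhonov regularization with an $L^1$ data term when a deterministic perturbation is small outside a set of small measure. To our knowledge, the optimal uniform accuracy of tomography from corrupted data has not been determined, even without noise.

We show that, under the assumptions listed in the abstract, this accuracy is of order

$$
\psi_r=L\min\Big\{1,\ \max\Big(n^{-\frac\beta N},\ \Big(\frac{\sigma^2\log n}{L^2n}\Big)^{\frac{\beta}{2m+N-1}},\ \Big(\frac{\sigma\eta^{1-1/r}}{L}\Big)^{\frac{\beta}{\beta+N-1/r}},\ \eta^{\gamma}\Big)\Big\},\tag{1}
$$

where

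$$
\beta=m-\frac N2,\qquad \gamma=\min\Big\{\beta,\ \frac{2m-1}{2N}\Big\}.
$$

The four terms are due to finite sampling, to noise, to corruption that imitates noise, and to corruption that erases a feature completely. The last term changes form at $m=(N+1)/2$. Below this value the highest feature that can be erased is a small bump. Above it, the extremal feature is modelled on a thin plate, which is mainly visible from few directions.

Each half of the result has a specific obstacle. The estimator must average over directions to suppress noise, yet fall back to a coarser resolution in heavily corrupted directions without knowing which they are. The lower bound needs a plate whose data can be erased exactly, although the Radon transform of a nonzero compactly supported function cannot vanish on an open set of directions.

Section 2 introduces the model. Section 3 contains the estimator and the confidence bands, Section 4 the lower bounds, and Section 5 the Gaussian case. The proofs are collected in Section 6. Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n,\eta,\sigma,r,L$ or $f$.

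## 2 The Radon transform and the corrupted regression model

### 2.1 Radon transform

For $s\in\mathbb S^{N-1}$ and $u\in\mathbb R$, let $Rf(s,u)$ be the integral of $f$ over the hyperplane $\{x:\langle x,s\rangle=u\}$. The function $Rf$ is also called the sinogram. We write $\mathcal Ff(\xi)=\int f(x)e^{i\langle x,\xi\rangle}dx$ and, for $m>N/2$,

$$
\|f\|_m^2=\int(1+|\xi|^2)^m|\mathcal Ff(\xi)|^2d\xi,\qquad 
\mathcal W=\{f:\ \|f\|_m\le L,\ f(x)=0\text{ for }|x|\ge1\}.
$$

The Radon transform gains $(N-1)/2$ derivatives, and we put
$$\mu=m+(N-1)/2=\beta+N-1/2.$$

Since $(s,u)$ and $(-s,-u)$ describe the same hyperplane, half of the sphere suffices. Let $S_+$ be the radial projection of the $N$ faces $\{y\in[-1,1]^N:y_j=1\}$. Put $\mathcal Z=S_+\times[-1,1]$ and $d\nu=ds\,du$. Let $\mathcal F_1$ be the Fourier transform in $u$, and define for $A\subset S_+$ the partial backprojection

$$
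I_A(x)=(2\pi)^{-N}\int_A\int_{\mathbb R}|t|^{N-1}\mathcal F_1Rf(s,t)\,e^{-it\langle x,s\rangle}\,dt\,ds .\tag{2}
$$

It is additive in $A$. By the projection theorem $\mathcal F_1Rf(s,t)=\mathcal Ff(ts)$, we have $I_{S_+}(x)=f(x)$.

The faces provide coordinates in which $\mathcal Z$ consists of $N$ copies of $[-1,1]^N$. A *cube* $Q$ is a dyadic cube of side $w\le1$ in these coordinates, and a *cell* $A$ is a dyadic cube of directions. Boundary points are assigned so that both families form nested partitions. The *slab* $[A]=A\times[-1,1]$ is a stack of cubes with the same side as $A$. Polynomials on $Q$ are taken in these coordinates and have degree at most $\lceil\mu\rceil$. We write $\|p\|_Q=\sup_Q|p|$.

### 2.2 Observations

Let $z_1,\dots,z_n\in\mathcal Z$, $n\ge2$, be fixed, and let $r\in[2,\infty]$, $\sigma\ge0$ and $\eta\in[0,1]$. The uncorrupted measurements are

$$
Y_i^0=Rf(z_i)+\xi_i,\qquad f\in\mathcal W,
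$$

where the $\xi_i$ are independent, $E\xi_i=0$ and $\|\xi_i\|_{L^r}\le\sigma$. The errors need not be identically distributed. We observe a random vector $Y$ about which we only know that

$$
\#\{i:Y_i\ne Y_i^0\}\le\eta n.\tag{3}
$$

The altered positions and values may depend on $f$, on all errors and on further randomness. A *configuration* is a choice of $f$, of the error laws and of the corruption mechanism.

Let $n_Q$ be the number of design points in $Q$. The upper bounds use the following condition, and their constants may depend on $\kappa$.

**Assumption 1.** For some $\kappa\ge1$, every cube of side $w\ge\kappa n^{-1/N}$ satisfies $nw^N/\kappa\le n_Q\le\kappa nw^N$.

The parallel-beam design of Bissantz et al. (2014), with comparable numbers of angles and offsets, satisfies this assumption.

## 3 Estimation and uniform confidence regions

### 3.1 Derivation of the estimator

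Fix a smooth even function $F:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The filtered backprojection kernel with bandwidth $w$ is

$$
K_w^x(s,u)=(2\pi)^{-N}\int|t|^{N-1}F(wt)\,e^{-it(\langle x,s\rangle-u)}dt .
$$

Integration by parts on the two half-lines gives

$$
|K_w^x|\le Cw^{-N}\omega_w^{-N},\qquad \omega_w(s,u)=1+|u-\langle x,s\rangle|/w.\tag{4}
$$

We estimate each $I_A(x)$ in two ways. The first uses a bandwidth equal to the side of $A$, and is coarse but hard to corrupt. The second adds the estimates for the children of $A$, and is more accurate but more fragile. We move the second estimate just far enough to make it compatible with the first.

Let $\Lambda\ge2$ be a large constant and put

$$
\bar\eta=\eta+\frac{\log n}{n},\qquad \delta_0=(\psi_r/L)^{1/\beta}.
$$

Let $\delta$ be the power of two in $[\Lambda\delta_0,2\Lambda\delta_0)$. Let $v$ be the smallest power of two with $v\ge\delta$ and $v^N\ge\Lambda\bar\eta$, and set

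$$
T=L\delta^{\beta+N}/\bar\eta .
$$

If $v>1$, put $\hat f=0$. Otherwise proceed as follows for $|x|\le1$. We write $\Pi(y;b,t)$ for the point of $[b-t,b+t]$ nearest to $y$.

1. **Local fits.** For every cube $Q$ of side $w\in[\delta,v]$, let $\hat p_Q$ be a polynomial minimizing $\sum_{z_i\in Q}|Y_i-p(z_i)|$. For a cell $A$ of side $w$, sum over the cubes of its slab to obtain
$$\hat I_A=\sum_{Q\subset[A]}\int_QK_w^x\,\hat p_Q\,d\nu .$$

2. **Finest scale.** For each cube $Q$ of side $\delta$, let $(k_i)_{z_i\in Q}$ be the vector of least Euclidean norm such that $\sum k_ip(z_i)=\int_QK_\delta^x\,p\,d\nu$ for all polynomials $p$. For $z_i\in Q$ and for cells $A$ of side $\delta$, put
$$\tilde Y_i=\Pi\big(Y_i;\ \hat p_Q(z_i),\ \Lambda T\omega_\delta(z_i)^{3/4}\big),\qquad \tilde I_A=\sum_{z_i\in[A]}k_i\tilde Y_i .$$

3. **Merging directions.** For cells of side $w=2\delta,4\delta,\dots,v$, put recursively
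$$\tilde I_A=\Pi\Big(\sum_{A'\text{ child of }A}\tilde I_{A'};\ \hat I_A,\ \Lambda T(w/\delta)^N\Big).$$

Let $\tilde f(x)$ be the sum of $\tilde I_A$ over the cells of side $v$. Finally, fix an $n^{-\max(1,\beta)}$-net of the unit ball with at most $n^C$ points, and let $\hat f(x)$ be the value of $\tilde f$ at a nearest net point. Outside the ball, $\hat f=0$. The local fits are linear programs, so for fixed $N$ and $m$ the procedure takes polynomial time.

Robust local polynomials and nonlinear multiscale pyramids are established tools; see Tsybakov (1986) and Donoho and Yu (2000). Step 3 is the part specific to tomography.

### 3.2 Bias estimates and local fits

The first lemma distributes the bias among the directions.

**Lemma 1.** *For each $f\in\mathcal W$ there is a measure $e$ on $S_+$, of mass at most $CL^2$, with the following properties. Let $A$ be a cell of side $w$ and put $b_A=w^{m-1/2}e(A)^{1/2}$.*

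*a. For each cube $Q\subset[A]$ of side $w$ there is a polynomial $p_Q^*$ with $\|Rf-p_Q^*\|_Q\le b_A$.*

*b. For all $x$, $\ \big|I_A(x)-\int_{[A]}K_w^x\,Rf\,d\nu\big|\le b_A$.*

The second lemma concerns a single cube. Part b is the familiar argument for $L^1$ recovery from sparse errors (Donoho and Stark, 1989).

**Lemma 2.** *Under Assumption 1 there are $c_0>0$ and $C_0\ge\kappa$ such that the following holds for every cube $Q$ of side at least $C_0n^{-1/N}$.*

*a. Every polynomial satisfies $n_Q^{-1}\sum_{z_i\in Q}|p(z_i)|\ge4c_0\|p\|_Q$.*

*b. Suppose that $\big|h(y)-|y|\big|\le b$ for all $y$, and let $\hat p$ minimize $\sum_{z_i\in Q}h(y_i-p(z_i))$. If a polynomial $p^*$ satisfies $|y_i-p^*(z_i)|\le b$ at all but at most $c_0n_Q$ points, then $\|\hat p-p^*\|_Q\le2b/c_0$.*

*c. For integrable $K$, the equations $\sum k_ip(z_i)=\int_QKp\,d\nu$, with $p$ ranging over the polynomials, are solvable. The solution of least norm satisfies $|k_i|\le Cn_Q^{-1}\int_Q|K|\,d\nu$.*

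### 3.3 Uniform confidence bands

**Theorem 3.** *Let $N\ge2$, $m>N/2$ and $a\ge1$, and suppose that Assumption 1 holds. There are constants $\Lambda$ and $C_*$, depending only on $N,m,\kappa,a$, such that in every configuration of model (3)*

$$
P\big(f(x)\in[\hat f(x)-C_*\psi_r,\ \hat f(x)+C_*\psi_r]\ \text{ for all }|x|\le1\big)\ge1-n^{-a}.
$$

The band uses $m,L,\sigma,r$ and $\eta$. For estimation, the last of these can be dispensed with.

**Corollary 4.** *Under the assumptions of Theorem 3 there is an estimator $\bar f$, not depending on $\eta$, such that $P(\|\bar f-f\|_\infty\le C\psi_r)\ge1-n^{-a}$ for every $\eta$ and every configuration.*

**Remarks**

1. Already for $\eta=0$, Theorem 3 gives bands for discrete data in every dimension, for all $m>N/2$, on the whole ball, at finite $n$ and under two moments. They are conservative, and we have not tried to optimize their constants.

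2. If $\sigma\asymp L$, the third term in (1) dominates the fourth. The fourth matters when individual measurements are precise. The rate is not a function of $\sigma^2/n$ and $\eta$ alone, even when the sampling term is negligible. Thus the usual white noise calibration does not describe this problem.

3. Applied to $R$, the approach of Hohage and Werner (2014) reduces corruption to an $L^1$ error of order $\eta^{\mu/N+1/2}$ in the sinogram. An $L^1$ error of size $t$ can conceal a bump of height $t^{\beta/(\beta+N)}$. The resulting exponent of $\eta$ is smaller than $\gamma$ for every $m$, so this global bound is not sufficient here.

## 4 Lower bounds

### 4.1 Images with sparse sinograms

The exponent $\gamma$ comes from the following uncertainty principle.

**Theorem 5.** *Let $N\ge2$ and $m>N/2$.*

*a. Every $f$ with $\|f\|_m<\infty$ that is supported in the closed unit ball satisfies*
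$$\|f\|_\infty\le C\,\nu(\{Rf\ne0\})^{\gamma}\,\|f\|_m .$$

*b. For each $w\in(0,1]$ there is a smooth $f_w$, supported in the closed unit ball, such that*
$$\|f_w\|_m\le1,\qquad \|f_w\|_\infty\ge cw^{m-1/2},\qquad \nu(\{Rf_w\ne0\})\le Cw^N .$$

A bump of radius $w$ and unit Sobolev norm has height of order $w^\beta$, and its sinogram occupies measure of order $w$. Together with part b, this shows that the exponent in part a is optimal for every $m$.

For part b we start from a bump of diameter $w$ in the sinogram domain. It violates the moment conditions that characterize the range of $R$. We restore all of them by adding functions supported on thin combs, while changing the Sobolev norm and the occupied measure only by constant factors. The use of combs goes back to Men'shov's correction theorem. For a related construction in Fourier analysis see Nazarov and Olevskii (2018).

### 4.2 Minimax optimality

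**Theorem 6.** *Let $N\ge2$, $m>N/2$ and $\sigma\le n^{1/4}L$. There is $c=c(N,m)>0$ such that, for every design $z_1,\dots,z_n$ and every estimator $\hat f$, some configuration of model (3) satisfies*

$$
P\big(\|\hat f-f\|_\infty\ge c\psi_r\big)\ge1/3 .
$$

*Consequently, if a band has coverage at least $1-\alpha$ in all configurations, then in some configuration its maximal width is at least $2c\psi_r$ with probability at least $1/3-\alpha$.*

**Remarks**

1. Suppose that one observes point values $f(x_i)$ in place of integrals. By the pigeonhole principle, some ball of radius $c\eta^{1/N}$ contains at most $\eta n$ design points. A bump of height $cL\eta^{\beta/N}$ can then be erased. Since $\gamma>\beta/N$, noiseless Radon data give a smaller order of error than direct data whenever $\eta\to0$ and $\eta n\to\infty$.

2. In the plane and without noise, the order of the error is unaffected by $n^{\min\{1/2,\,1/(2m-1)\}}$ corrupted values. Any larger order of corruptions increases it.

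3. The proof shows that the lower bound $cL\eta^\gamma$ persists if the affected measurements are deleted and their positions are disclosed.

## 5 Gaussian errors

The lower bound in Theorem 6 uses error laws that vary with the design point. For Gaussian errors, replacing Step 2 by local Huber regression gives the rate that corresponds to $r=\infty$.

**Theorem 7.** *Let $N\ge2$ and $m>N/2$. Suppose that the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ and that*

$$
(\log n/n)^{(2m-1)/(2N)}\le\sigma/L\le n^{1/4}.
$$

*Under Assumption 1, the conclusion of Theorem 3 holds with $\psi_\infty$ for the modified estimator of Section 6.7. For every design, the conclusion of Theorem 6 holds with $\psi_\infty$ within the Gaussian model.*

## 6 Proofs

By scaling we take $L=1$. We write $G=Rf$.

### 6.1 Proof of Lemma 1

The projection theorem and $\|\mathcal Ff\|_\infty\le C$ give $\int\|G(s,\cdot)\|^2_{H^\mu(\mathbb R)}ds\le C$. The full $H^\mu$ norm of $G$ in each chart, including angular derivatives, is also bounded (Natterer, 1986, Section II.5). For integer $\mu$ this follows from the identity $\partial_{s_j}Rf=-\partial_uR(x_jf)$ for the homogeneous extension of $Rf$. The general case follows by interpolation.

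Define a measure $\mathcal E$ on $\mathcal Z$ through its density in each chart. For integer $\mu$ the density is $\sum_{|\alpha|=\mu}|\partial^\alpha G(z)|^2$. Otherwise it is

$$
\sum_{|\alpha|=\lfloor\mu\rfloor}\int_{[-1,1]^N}\frac{|\partial^\alpha G(z)-\partial^\alpha G(z')|^2}{|z-z'|^{N+2(\mu-\lfloor\mu\rfloor)}}\,dz' .
$$

The total mass is at most $C$. The Bramble–Hilbert lemma bounds the $H^\mu$ distance to the polynomials on a unit cube by the seminorm of order $\mu$ (Dupont and Scott, 1980). Since $\mu>N/2$, Sobolev embedding and scaling give

$$
\min_p\|G-p\|_Q\le Cw^{\mu-N/2}\mathcal E(Q)^{1/2}=Cw^{m-1/2}\mathcal E(Q)^{1/2}.
$$

By (2) and the Cauchy–Schwarz inequality, the left side of b is at most

$$
\int_A\int_{|t|\ge1/(2w)}|t|^{N-1}|\mathcal F_1G|\,dt\,ds\le Cw^{\beta}w^{(N-1)/2}\Big(\int_A\|G(s,\cdot)\|_{H^\mu}^2ds\Big)^{1/2}.
$$

Both assertions follow with $e(A)=C\mathcal E([A])+C\int_A\|G(s,\cdot)\|_{H^\mu}^2ds$. ∎

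### 6.2 Proof of Lemma 2

a. Let $w$ be the side of $Q$. Since $\|\nabla p\|_Q\le Cw^{-1}\|p\|_Q$, we have $|p|\ge\|p\|_Q/2$ on a dyadic subcube of side at least $cw$. If $C_0$ is large, Assumption 1 shows that this subcube contains at least $cn_Q$ points.

b. Put $q=\hat p-p^*$ and $d_i=y_i-p^*(z_i)$. The difference $|d_i-q(z_i)|-|d_i|$ is at least $|q(z_i)|-2b$ if $|d_i|\le b$, and is always at least $-|q(z_i)|$. Minimality and part a yield

$$
2bn_Q\ge\sum_{z_i\in Q}\big(|d_i-q(z_i)|-|d_i|\big)\ge(4c_0-2c_0)n_Q\|q\|_Q-2bn_Q .
$$

c. By part a, the empirical inner product is nondegenerate on polynomials. Hence the least norm solution exists and equals $k_i=q(z_i)/n_Q$ for a polynomial $q$. Taking $p=q$ gives

$$
16c_0^2\|q\|_Q^2\le n_Q^{-1}\sum q(z_i)^2\le\|q\|_Q\int_Q|K|\,d\nu .\qquad∎
$$

### 6.3 Proof of Theorem 3

In this proof, constants denoted by $C$ do not depend on $\Lambda$.

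**Step 1: the parameters.** We have $\eta\le\delta_0$ and $\log n/n\le n^{-1/N}\le\delta_0$. Therefore $\bar\eta\le2\delta_0\le\delta$. If $v>1$, then $\delta_0\ge1/(2\Lambda)$, and the claim follows from $\|f\|_\infty\le C$.

Let $v\le1$. Then $\delta_0^\beta$ is the maximum of the four terms in (1). For $\Lambda\ge C_0$, Lemma 2 applies to all cubes in use. Moreover,

$$
\sigma^2\frac{\log n}{n}\le\delta^{2\mu},\qquad \bar\eta^{\gamma}\le C\delta_0^\beta,\qquad \sigma(\delta/\bar\eta)^{1/r}\le T.\tag{5}
$$

The first inequality is immediate, and the second uses $\gamma>\beta/N$. For the third, note that both $\sigma\eta^{1-1/r}$ and

$$
\sigma(\log n/n)^{1-1/r}\le\delta_0^\mu(\log n/n)^{1/2-1/r}
$$

are at most $\delta_0^{\beta+N-1/r}$. Hence $\sigma\bar\eta^{1-1/r}\le\delta^{\beta+N-1/r}$.

Fix $|x|\le1$. On each cube of side $w$, the weight $\omega_w$ varies by a bounded factor. Along a slab it grows linearly with the index of the cube. Thus, for $\theta>1$ and a cell $A$ of side $w\ge\delta$,

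$$
\int_{[A]}\omega_w^{-\theta}d\nu\le C_\theta w^N,\qquad \sum_{z_i\in[A]}\omega_w(z_i)^{-\theta}\le C_\theta nw^N.\tag{6}
$$

Write $\omega_i=\omega_\delta(z_i)$. There are at most $C\delta^{1-N}$ cells of side $\delta$. By (4), (6) and Lemma 2c,

$$
\sum_{i=1}^n\omega_i^{-\theta}\le C_\theta n\delta,\qquad |k_i|\le C(n\delta^N)^{-1}\omega_i^{-N}.\tag{7}
$$

**Step 2: the noise.** Put $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le T\omega_i^{3/4}\}$. Since $r\ge2$, Markov's inequality and (5) give

$$
P(\xi_i'\ne\xi_i)\le(\bar\eta/\delta)\,\omega_i^{-3/2},\qquad |E\xi_i'|\le T\bar\eta/\delta .
$$

For $r=\infty$ both left sides vanish. By (7), the expected number of truncated errors is at most $Cn\bar\eta$. By (5), (7) and $n\bar\eta\ge\log n$,

$$
\Big|\sum k_iE\xi_i'\Big|\le C\delta^\beta,\qquad 
\sum k_i^2\operatorname{Var}\xi_i'\le\frac{C\sigma^2}{n\delta^{2N-1}}\le\frac{C\delta^{2\beta}}{\log n},\qquad 
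|k_i\xi_i'|\le\frac{CT}{n\delta^N}\le\frac{C\delta^\beta}{\log n}.
$$

Fix $a'>0$. Two applications of Bernstein's inequality show that, with probability at least $1-n^{-a'}$,

$$
\#\{i:\xi_i'\ne\xi_i\}\le Cn\bar\eta,\qquad \Big|\sum_{i=1}^nk_i\xi_i'\Big|\le C\delta^\beta .\tag{8}
$$

This event does not involve the adversary. On it, Steps 3 to 5 are deterministic.

**Step 3: clean cells.** Let $O$ be the set of indices that are corrupted or have $\xi_i'\ne\xi_i$. Let $O_A$ consist of those with $z_i\in[A]$. Define the additive set functions

$$
\Theta(A)=\frac{2\kappa\,\#O_A}{c_0n}+\bar\eta\,e(A),\qquad Z_A=\sum_{z_i\in[A]}k_i\xi_i',\qquad J_A=I_A(x)+Z_A .
$$

Then $\Theta(S_+)\le C\bar\eta$. Call a cell $A$ of side $w$ *clean* if $\Theta(A)\le w^N$. For large $\Lambda$, all cells of side $v$ are clean.

Let $A$ be clean, with side $w\in[\delta,v]$. We claim that

$$
b_A\le w^\mu\bar\eta^{-1/2}\le CT(w/\delta)^N.\tag{9}
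$$

The first inequality follows from $e(A)\le w^N/\bar\eta$. The second is equivalent to $\bar\eta^{1/2}w^{\beta-1/2}\le C\delta^\beta$. If $w=\delta$ or $\beta\le1/2$, this follows from $\bar\eta\le\delta$. Otherwise $v>\delta$, so that $w\le2(\Lambda\bar\eta)^{1/N}$, and $\gamma=\frac12+(\beta-\frac12)/N$. Then (5) gives

$$
\bar\eta^{1/2}w^{\beta-1/2}\le C\Lambda^{\beta}\bar\eta^{\gamma}\le C\delta^\beta .
$$

Each cube $Q\subset[A]$ of side $w$ contains at most $c_0n_Q/2$ points of $O$. Since $\omega_\delta\le(w/\delta)\omega_w$, Lemmas 1a and 2b give

$$
|\hat p_Q-G|\le C\big(b_A+T(w/\delta)^{3/4}\omega_w^{3/4}\big)\quad\text{on }Q.\tag{10}
$$

As $N-3/4>1$, we may integrate this against $|K_w^x|$ using (4) and (6). With Lemma 1b and (9), we obtain $|\hat I_A-I_A(x)|\le CT(w/\delta)^N$. Also, (6) and (7) bound $|Z_{A'}|$ by $CT$ for each of the $(w/\delta)^{N-1}$ cells $A'\subset A$ of side $\delta$. Hence, for large $\Lambda$,

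$$
|\hat I_A-J_A|\le\Lambda T(w/\delta)^N\qquad\text{for every clean cell }A.\tag{11}
$$

**Step 4: the finest scale.** Let $A$ be clean with side $\delta$, and let $z_i\in[A]$. By (9) and (10), for large $\Lambda$ the interval defining $\tilde Y_i$ contains $G(z_i)+\xi_i'$. Therefore $\tilde Y_i$ equals this number for $i\notin O$, and differs from it by at most $2\Lambda T\omega_i^{3/4}$ for $i\in O$.

The weights $k_i$ are exact on polynomials, so Lemma 1, (6) and (7) give
$$\Big|\sum_{z_i\in[A]}k_iG(z_i)-I_A(x)\Big|\le Cb_A .$$
Consequently,

$$
|\tilde I_A-J_A|\le Cb_A+C\Lambda T\,\frac{\#O_A}{n\delta^N}.\tag{12}
$$

By the Cauchy–Schwarz inequality, the sum of $b_A$ over all cells of side $\delta$ is at most $C\delta^{m-1/2}\delta^{(1-N)/2}=C\delta^\beta$. Since $T\bar\eta\delta^{-N}=\delta^\beta$, the right sides of (12) sum to at most $C\Lambda\delta^\beta$.

**Step 5: merging.** Let $A$ be clean with side $w>\delta$. By (11), the interval defining $\tilde I_A$ contains $J_A$. Projection onto it cannot increase the distance to $J_A$. Therefore

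$$
|\tilde I_A-J_A|\le\min\Big\{\sum_{A'\text{ child of }A}|\tilde I_{A'}-J_{A'}|,\ \ 2\Lambda T(w/\delta)^N\Big\}.\tag{13}
$$

Start from the cells of side $v$. Replace a cell by its children whenever its side exceeds $\delta$ and all its children are clean. The process ends with a partition $\mathcal A$ of $S_+$ into clean cells. The first bound in (13) gives

$$
|\tilde f(x)-J_{S_+}|\le\sum_{A\in\mathcal A}|\tilde I_A-J_A| .
$$

The cells of side $\delta$ contribute at most $C\Lambda\delta^\beta$ by Step 4. Every other $A\in\mathcal A$ has a child that is not clean, so its side satisfies $(w/2)^N\le\Theta(A)$. By the second bound in (13), these cells contribute at most

$$
C\Lambda T\delta^{-N}\Theta(S_+)\le C\Lambda\delta^\beta .
$$

Since $|J_{S_+}-f(x)|\le C\delta^\beta$ by (8), we conclude that $|\tilde f(x)-f(x)|\le C\Lambda\delta^\beta$.

Choose $a'$ so that a union bound over the net has failure probability at most $n^{-a}$, and then fix $\Lambda$. By Sobolev embedding, $f$ is Hölder continuous of order $\min(\beta,1/2)$ with bounded constant. Passing to the nearest net point thus costs at most $Cn^{-\beta/2}\le C\psi_r$. As $\delta^\beta\le(2\Lambda)^\beta\psi_r$, the theorem follows. ∎

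### 6.4 Proof of Corollary 4

We use the method of Lepski (1990). Construct the bands of Theorem 3 for the corruption levels $j/n$, $0\le j\le n$, with $a+2$ in place of $a$. At each $x$, take the smallest $j$ for which the intervals with indices $j,\dots,n$ intersect. Let $\bar f(x)$ be the midpoint of their intersection.

With probability at least $1-n^{-a}$, all bands with index at least $\lfloor\eta n\rfloor$ contain $f$. On this event, $\bar f(x)$ and $f(x)$ both lie in the interval with index $\lfloor\eta n\rfloor$, whose length is at most $C\psi_r$. ∎

### 6.5 Proof of Theorem 5

**Part a.** Let $\|f\|_m=1$. Choose one design point in each cube of side $2^{-j}$, taking a zero of $Rf$ whenever possible. Assumption 1 holds with $\kappa=N2^N$. The fraction of points with $Rf(z_i)\ne0$ is at most $\eta=\min\{1,C\nu(\{Rf\ne0\})\}$. For $\sigma=0$, the data $Y=0$ are therefore compatible with both $f$ and the zero function. Theorem 3 gives $\|f\|_\infty\le C(n^{-\beta/N}+\eta^\gamma)$. Let $j\to\infty$.

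**Part b.** We use the following published results.

(i) *Range theorem* (Helgason, 2011, Chapter I; Natterer, 1986, Section II.4). Let $G\in C^\infty(\mathbb S^{N-1}\times\mathbb R)$ be even and vanish for $|u|\ge1$. Suppose that, for each $k\ge0$, the function $\int G(s,u)u^kdu$ is the restriction of a homogeneous polynomial of degree $k$. Then $G=Rf$ for a smooth $f$ supported in the closed unit ball.

(ii) *Localized projections* (Dai and Xu, 2013, Section 2.6 and Chapter 4). On $\mathbb S^d$, consider the operator that multiplies the harmonics of degree $k$ by $F(k/D)$, $D\ge1$. The derivatives of order $i$ of its kernel are bounded by $C_{i,M}D^{d+i}(1+D|s-s'|)^{-M}$, for every $M$. It approximates a function $g$ uniformly within $C_MD^{-M}\|g\|_{C^M}$. Spherical polynomials of degree at most $D$ satisfy Bernstein's inequality $\|\nabla^ig\|_\infty\le C_iD^i\|g\|_\infty$.

It suffices to consider $w\le1/2$ with $1/w$ an integer. We work on $\mathcal M=\mathbb S^{N-1}\times(\mathbb R/2\pi\mathbb Z)$, with points $z=(s,t)$ and the Euclidean distance inherited from $\mathbb R^N\times\mathbb C$. Fix $z_0=(s_0,0)$ and put

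$$
\langle z\rangle=1+|z-z_0|/w,\qquad \|g\|_{(k)}=\max_{i\le k}\ \sup_z\ \langle z\rangle^kw^i|\nabla^ig(z)| .
$$

Call $g$ *consistent* if $\int g(s,t)H(s)e^{ikt}\,ds\,dt=0$ for every integer $k$ and every spherical harmonic $H$ of degree greater than $|k|$. We first correct a bump at $z_0$ so that it becomes consistent.

**Step 1: moving a function onto combs.** For $j\ge0$ let

$$
\zeta_j(z)=F\big(|z-z_0|/(2^jw)\big),\qquad \chi_0=\zeta_0,\qquad \chi_j=\zeta_j-\zeta_{j-1}\quad(j\ge1).
$$

The $\chi_j$ form a finite partition of unity. Let $B$ be a large integer and put $D_l=2^lB/w$ for $l\ge0$. Let $P_l$ be the operator in (ii) with $D=D_l$, acting on $s$, and put $P_{-1}=0$. Let $V_l$ be the operator in (ii) with $D=2D_l$, acting on $t$. For continuous $g$ define

$$
g_{jl}=V_l(P_l-P_{l-1})(\chi_jg).
$$

Put $\rho_{jl}=2^{-l-(N+1)j}$. Rescale a fixed smooth bump to obtain a $2\pi$-periodic function of mean one, supported within distance $\rho_{jl}$ of $\pi+2\pi\mathbb Z$. Let $c_{jl}(t)$ be its value at $4D_lt$. The frequencies of this comb are multiples of $4D_l$. It vanishes near $\frac\pi2\mathbb Z$, and

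$$
w^i|c_{jl}^{(i)}|\le C_i(2^lB)^i\rho_{jl}^{-1-i}.\tag{14}
$$

The frequencies of $g_{jl}$ in $t$ have modulus at most $2D_l$. Hence $c_{jl}g_{jl}$ and $(P_l-P_{l-1})(\chi_jg)$ have the same Fourier coefficients in $t$ for $|k|\le D_l$. Both have degree at most $D_l$ in $s$. Their difference is therefore consistent.

Split the sum of the terms $c_{jl}g_{jl}$ into a near and a far part:

$$
\mathcal Sg=\sum_{j,l}\zeta_{j+2}\,c_{jl}\,g_{jl},\qquad \mathcal Tg=\sum_{j,l}(1-\zeta_{j+2})\,c_{jl}\,g_{jl}.
$$

If $g$ is smooth and both series converge uniformly, then $g-\mathcal Sg-\mathcal Tg$ is consistent.

**Step 2: removing the far part.** Let $z\in\operatorname{supp}(1-\zeta_{j+2})$ and $z'\in\operatorname{supp}\chi_j$. Then $\langle z\rangle\ge2^j$ and $|z-z'|\ge w\langle z\rangle/4$. The kernel bounds in (ii) imply, for all $i$ and $M$,

$$
w^i|\nabla^ig_{jl}(z)|\le C_{i,M}\big(2^lB\langle z\rangle\big)^{-M}\|g\|_\infty .
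$$

For large $M$ this absorbs the factors in (14) and is summable over $j$ and $l$. Thus

$$
\|\mathcal Tg\|_{(k)}\le C_kB^{-1}\|g\|_\infty\qquad\text{for every }k,
$$

with $C_k$ independent of $w$ and $B$. Fix $B$ so that $\mathcal T$ has norm at most $1/2$ on $C(\mathcal M)$. Let $g$ be the solution of

$$
g=\zeta_0+\mathcal Tg .
$$

Then $\|g\|_\infty\le2$. It follows that $g$ is smooth and that $\|g\|_{(k)}\le C_k$ for every $k$, uniformly in $w$.

**Step 3: the near part.** These bounds give $w^i\|\nabla^i(\chi_jg)\|_\infty\le C_{i,M}2^{-jM}$. By the approximation bound and Bernstein's inequality in (ii),

$$
w^i\|\nabla^ig_{jl}\|_\infty\le C_{i,M}2^{-(j+l)M}\qquad\text{for all }i,M.
$$

On the support of $\zeta_{j+2}$ we have $\langle z\rangle\le C2^j$. By (14), the series $\mathcal Sg$ converges in every norm $\|\cdot\|_{(k)}$, with bounds independent of $w$. In particular, $\mathcal Sg$ vanishes to infinite order at $t\in\frac\pi2\mathbb Z$. The function

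$$
\Gamma=\zeta_0-\mathcal Sg=g-\mathcal Tg-\mathcal Sg
$$

is consistent, and $\|\Gamma\|_{(k)}\le C_k$ for all $k$. Each comb has period at most $2w$, so the measure of $\{\Gamma\ne0\}$ is at most

$$
Cw^N+C\sum_{j,l}(2^jw)^N\rho_{jl}\le Cw^N .
$$

**Step 4: passing to a sinogram.** For $|t|<\pi/2$ put

$$
G_0(s,\sin t)=\frac{\Gamma(s,t)+\Gamma(s,\pi-t)}{\cos t},
$$

and let $G_0(s,u)=0$ for $|u|\ge1$. Since $\Gamma$ vanishes to infinite order at $t=\pm\pi/2$, the function $G_0$ is smooth. Set $G(s,u)=G_0(s,u)+G_0(-s,-u)$. Then $G(s_0,0)=1$ and $\nu(\{G\ne0\})\le Cw^N$.

By consistency,

$$
\int G_0(s,u)u^kdu=\int_0^{2\pi}\Gamma(s,t)\sin^kt\,dt
$$

contains only harmonics of degree at most $k$. The corresponding moment of $G$ also has parity $(-1)^k$, so it is the restriction of a homogeneous polynomial of degree $k$. By (i), $G=Rf$ for a smooth $f$ supported in the closed unit ball. From $Rf(s_0,0)=1$ we get $\|f\|_\infty\ge c$.

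Finally, $\|\partial_u^iG\|_{L^2}\le C_iw^{N/2-i}$ for all $i$. On $|u|\le1/2$ this follows directly from the bounds on $\|\Gamma\|_{(k)}$. On $|u|\ge1/2$ we have $\langle z\rangle\ge c/w$, so every derivative of $\Gamma$ is $O(w^M)$ for every $M$. There Taylor's formula at $t=\pm\pi/2$ absorbs the negative powers of $\cos t$. Interpolation and the projection theorem yield

$$
\|f\|_m\le Cw^{N/2-\mu}=Cw^{1/2-m}.
$$

Take $f_w=f/\|f\|_m$. ∎

### 6.6 Proof of Theorem 6

We use the two-point principle. Suppose that two configurations have images at uniform distance at least $2t$ and data laws at total variation distance at most $1/3$. Then, in one of them, any estimator errs by at least $t$ with probability at least $1/3$. It suffices to treat each term of (1), capped at one, separately.

Fix a smooth $\phi$ supported in the open unit ball, with $0\le\phi\le1$ and $\phi(0)=1$. For $w\le1/4$ and a small constant $\epsilon>0$ put

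$$
\phi_y(x)=\epsilon w^\beta\phi\big((x-y)/w\big),\qquad y\in(2w\mathbb Z)^N,\quad |y|\le1/2 .
$$

There are $M\asymp w^{-N}$ such bumps, and their supports are disjoint. Interpolation between integer orders shows that $\sum_ya_y\phi_y\in\mathcal W$ whenever $\sum a_y^2\le1$ and $\epsilon$ is small. Also,

$$
|R\phi_y|\le C\epsilon w^{\beta+N-1}.\tag{15}
$$

A hyperplane meets at most $Cw^{1-N}$ of the supports. Hence at least $M/2$ bumps are met by at most $C_1nw$ design hyperplanes each. We call these bumps *light*.

**The sampling term.** Choose $w\asymp n^{-1/N}$ with $M\ge2n$. The coefficient vectors for which $R(\sum a_y\phi_y)$ vanishes on the design form a subspace of dimension at least $M/2$. The orthogonal projection onto it has a diagonal entry of size at least $1/2$. The corresponding column has Euclidean norm at most one. It defines an image in $\mathcal W$ of height at least $\epsilon w^\beta/2$ that gives the same data as zero.

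**The term $\eta^\gamma$.** For $w=c\eta$, a light bump affects at most $\eta n$ measurements. The adversary subtracts its contribution. This gives the lower bound $c\eta^\beta$.

Next take $f_w$ from Theorem 5b and consider $f(x)=c f_w(2U^{-1}(x-y))\in\mathcal W$. Here $U$ is a uniform random rotation and $y$ is independent and uniform on $\{|y|\le1/2\}$. The value $Rf(s,u)$ is a constant multiple of

$$
Rf_w\big(U^{-1}s,\ 2(u-\langle y,s\rangle)\big),
$$

whose argument has a bounded density on the cylinder. The expected number of design points with $Rf(z_i)\ne0$ is thus at most $Cnw^N$. For $w=c\eta^{1/N}$, some choice of $(U,y)$ affects at most $\eta n$ measurements. This gives the lower bound $c\eta^{(2m-1)/(2N)}$. The larger of the two bounds is of order $\eta^\gamma$.

**The mixed term.** Let $\sigma,\eta>0$ and

$$
w=\min\big\{1/4,\ (\sigma\eta^{1-1/r})^{1/(\beta+N-1/r)}\big\}.
$$

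If $w<\eta$, the preceding bound suffices. Otherwise take a light bump and put $g_i=R\phi_y(z_i)$ and $q=\eta/(3C_1w)$, where we may assume $C_1\ge1$. Let $B_i$ be independent Bernoulli variables with mean $q$, and set

$$
\xi_i=g_i(B_i/q-1).
$$

These errors are centred. By (15), $\|\xi_i\|_{L^r}\le2|g_i|q^{1/r-1}\le\sigma$ for small $\epsilon$. The uncorrupted measurements are $g_iB_i/q$, and the expected number of nonzero ones is at most $\eta n/3$. With probability at least $2/3$, the adversary can set all of them to zero. These are the data of the zero image with zero errors. The two-point principle gives the lower bound $cw^\beta$.

**The noise term.** Put $w=(\sigma^2\log n/n)^{1/(2\mu)}$. In view of the sampling term, we may assume that $n$ is large and that $w\ge n^{-1/N}$. Since $\sigma\le n^{1/4}$, we then have $w\le1/4$ and $\log(M/2)\ge c\log n$.

For a light bump, (15) and $nw\ge\log n$ give

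$$
|g_i|\le C\epsilon\sigma\sqrt{\log n/(nw)}\le\sigma/4 .
$$

Let the $Y_i$ be independent, with values $\pm\sigma/2$ and means $g_i$, and use no corruption. The errors are centred and bounded by $\sigma$. The Kullback–Leibler divergence from the law with all means zero is at most

$$
4\sum_ig_i^2/\sigma^2\le C\epsilon^2nw^{2\mu}/\sigma^2=C\epsilon^2\log n .
$$

The light bumps are at mutual uniform distance $\epsilon w^\beta$. For small $\epsilon$, Fano's inequality gives the lower bound $cw^\beta$ with probability at least $1/3$.

The assertion on bands follows by using the midpoint of the band as an estimator. ∎

### 6.7 Proof of Theorem 7

**Upper bound.** Use the parameters of Section 3.1 with $r=\infty$. Step 1 of Section 6.3 is unchanged, and (5) gives $\sigma\le T$. The lower restriction on $\sigma$ implies $\delta_0^N\ge\log n/n$. Hence each cube $Q$ of side $\delta$ has $n_Q\ge\Lambda^N\kappa^{-1}\log n$.

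Choose $\theta=C\sigma$ with $P(|\xi_i|>\theta)\le c_0/4$. Put $\chi(y)=\Pi(y;0,2\theta)$, and let $h$ be the primitive of $\chi/(2\theta)$ with $h(0)=0$. Then $\big|h(y)-|y|\big|\le\theta$. Let $\check p_Q$ minimize $\sum_{z_i\in Q}h(Y_i-p(z_i))$. We replace Step 2 of the estimator by

$$
\tilde I_A=\sum_{Q\subset[A]}\int_QK_\delta^x\,\check p_Q\,d\nu .
$$

For a polynomial $p$, define the linear functional

$$
\Psi_Q(p):\ q\mapsto n_Q^{-1}\sum_{z_i\in Q}\chi(\xi_i-p(z_i))\,q(z_i),
$$

with the norm dual to $\|\cdot\|_Q$. Suppose that at most $c_0n_Q/2$ errors in $Q$ exceed $\theta$ in modulus, and let $\|p'\|_Q\le\theta/2$. Put $q=p-p'$. All summands of $(\Psi_Q(p')-\Psi_Q(p))[q]$ are nonnegative. Those with $|\xi_i|\le\theta$ are at least $n_Q^{-1}q(z_i)^2\min\{1,\theta/(2\|q\|_Q)\}$. Lemma 2a therefore gives

$$
\min\{\|p-p'\|_Q,\ \theta/2\}\le C_2\|\Psi_Q(p)-\Psi_Q(p')\|.\tag{16}
$$

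Let $\Omega_Q$ be the event that this bound on the number of large errors holds and that $\|\Psi_Q(0)\|<\theta/(2C_2)$. The polynomials form a space of fixed dimension. By Hoeffding's inequality, $\|\Psi_Q(0)\|$ thus has sub-Gaussian tails at scale $C\sigma n_Q^{-1/2}$, and $P(\Omega_Q^c)\le Ce^{-cn_Q}$. For large $\Lambda$, all $\Omega_Q$ hold with probability at least $1-n^{-a'}$.

On $\Omega_Q$, let $q_Q$ be the Huber fit to the errors alone, so that $\Psi_Q(q_Q)=0$. By (16), it satisfies

$$
\|q_Q\|_Q\le C_2\|\Psi_Q(0)\|<\theta/2
$$

and is unique. Put $q_Q=0$ outside $\Omega_Q$. The $q_Q$ are independent, and they are symmetric because they are odd functions of the errors.

Redefine $Z_A=\sum_Q\int_QK_\delta^xq_Q\,d\nu$, where the sum is over the cubes of side $\delta$ in $[A]$. Then $|Z_A|\le CT$ for cells of side $\delta$. Moreover, $Z_{S_+}$ is sub-Gaussian with variance parameter at most

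$$
C\sigma^2\sum_Qn_Q^{-1}\Big(\int_Q|K_\delta^x|\,d\nu\Big)^2\le\frac{C\sigma^2}{n\delta^{2N-1}}\le\frac{C\delta^{2\beta}}{\log n}.
$$

This replaces the second bound in (8).

Now let $O$ contain only the corrupted indices, and work on $\bigcap\Omega_Q$. In each cube over a clean cell, at most $c_0n_Q$ measurements are corrupted or have an error exceeding $\theta$. Hence (9)–(11) remain valid.

For a clean cell $A$ of side $\delta$ and $Q\subset[A]$, the normal equations for $\check p_Q$ give

$$
\|\Psi_Q(\check p_Q-p_Q^*)\|\le b_A+4\theta\,\#O_A/n_Q=:d .
$$

If $C_2d<\theta/2$, then (16) yields $\|\check p_Q-p_Q^*-q_Q\|_Q\le C_2d$. Otherwise Lemma 2b bounds the same quantity by $C(b_A+\theta)\le Cd$. Integrating against $K_\delta^x$ and using Lemma 1 proves (12). Step 5 of Section 6.3 completes the argument.

**Lower bound.** The arguments for the sampling term and for $\eta^\gamma$ apply to any error law. For the noise term, the Gaussian divergence is $\sum g_i^2/(2\sigma^2)$, so that proof also carries over.

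For the mixed term, take a light bump with $w=\min\{1/4,(\sigma\eta)^{1/(\beta+N)}\}$. Independently for each $i$, couple $Y_i^0$ with a variable $Y_i'\sim\mathcal N(0,\sigma^2)$ so that $P(Y_i^0\ne Y_i')\le|g_i|/\sigma$. By (15), the expected number of disagreements is at most

$$
C\epsilon nw^{\beta+N}/\sigma\le\eta n/3 .
$$

With probability at least $2/3$, the adversary can therefore output $Y'$, which has the law of uncorrupted data from the zero image. The two-point principle gives the lower bound $cw^\beta$. ∎
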